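\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Bdiag}{Bdiag}
\DeclareMathOperator{\Off}{OffBdiag}

\title{A Stable Krull--Schmidt Theorem for Orthogonal and Balanced Joint Block Diagonalization}
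\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two approximate joint block diagonalizations of a set of real $n\times n$ matrices can have very different diagonalizers, and the existing perturbation theory compares them only under quantitative uniqueness and irreducibility assumptions. We show that, for orthogonal diagonalizers, the diagonal blocks can be compared without any assumption. The blocks of the two solutions can be split further and then paired off, with a small total error of splitting and pairing. Measure errors relative to $\sqrt n$ times an operator norm of the set. If the errors of the two solutions add up to $\eta$, the total error is at most $7\eta^{1/91}$, whatever the order $n$, the number of matrices, and the number and sizes of the blocks. It is also at most $2(4n)^{45}\eta$. Both bounds extend to non-orthogonal diagonalizers whose diagonal blocks are balanced, with $\eta$ multiplied by $O(\sqrt{1+\min\{\log\kappa,n\}})$, where $\kappa$ bounds the change of basis between the solutions and its inverse. The exponents are not optimized. An example shows that the H\"older exponent cannot exceed $1/2$ and that the Lipschitz constant must grow at least like $\sqrt n$.
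\end{abstract}

\section{Introduction}\label{sec:intro}
The general joint block diagonalization ({\sc gjbd}) problem asks for a congruence that splits given matrices $A_1,\dots,A_m$ into as many common diagonal blocks as possible. It arises in independent subspace analysis \cite{GT} and in the symmetry reduction of semidefinite programs \cite{MM}. With measured data the splitting is only approximate, and one needs to know how far the computed blocks are determined by the data. Two definitions make this question precise.

\begin{definition}
A \emph{partition} of $n$ is a list $\tau=(n_1,\dots,n_t)$ of positive integers with sum $n$, and $\card(\tau)=t$. It divides $\R^n$ into $t$ consecutive \emph{coordinate subspaces}. The matrix $\Bdiag_\tau(A)$ keeps the corresponding diagonal blocks of $A$, and $\Off_\tau(A)=A-\Bdiag_\tau(A)$. Operations on a matrix set $\cA=\{A_i\}_{i=1}^m\subset\R^{n\times n}$ act on each member, and
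\[
\|\cA\|^2=\sum_{i=1}^m\|A_i\|_F^2,\qquad
\rho(\cA)^2=\Big\|\sum_{i=1}^m(A_iA_i^T+A_i^TA_i)\Big\|_2 .
\]
The set is \emph{balanced} if $\sum_i(A_iA_i^T+A_i^TA_i)=I_n$.
\end{definition}

We always have $\|\cA\|\le\rho(\cA)\sqrt{n/2}$, with equality for balanced sets. Hence $\rho(\cA)\sqrt n$ serves as the unit for relative errors.

\begin{definition}\label{def:d}
A \emph{refinement} of $\tau$ is a pair $(\pi,T)$, where $\pi$ is a partition of $n$, the orthogonal matrix $T=[T_1\,\dots\,T_r]$ is partitioned according to $\pi$, and the range of each $T_k$ lies in a single coordinate subspace of $\tau$. Let $\cB=\{B_i\}_{i=1}^m$ be $\tau$-block diagonal and $\cC=\{C_i\}_{i=1}^m$ be $\tilde\tau$-block diagonal. Their \emph{block distance} $d(\cB,\cC)$ is given by
\begin{align*}
d(\cB,\cC)^2=\min\big\{&\|\Off_\pi(T^T\cB T)\|^2+\|\Off_\pi(\wt T^T\cC\wt T)\|^2\\
&+\|\Bdiag_\pi(T^T\cB T-\wt T^T\cC\wt T)\|^2\big\},
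\end{align*}
where $(\pi,T)$ and $(\pi,\wt T)$ run over the refinements of $\tau$ and $\tilde\tau$ with a common $\pi$.
\end{definition}

The first two terms are the costs of cutting the blocks of $\cB$ and $\cC$ into pieces. The third compares the pieces one by one. Different blocks are never mixed. Cutting has to be allowed, because an arbitrarily small perturbation can join two blocks into one.

\medskip
\noindent\textbf{The stability problem.}\quad Suppose that $W^T\cA W\approx\cB$ and $\wt W^T\cA\wt W\approx\cC$, where $\cB$ and $\cC$ are block diagonal. Bound $d(\cB,\cC)$ in terms of the two errors, without assuming that the blocks are irreducible or different from one another.
\medskip

For exact data this is the subject of the Krull--Schmidt theorem; see \cite{CJ} for its formulation by isomorphic refinements and \cite{Ser} for systems of forms. For blocks of size one and orthogonal diagonalizers, the Hoffman--Wielandt theorem \cite{HW} and its extension to commuting tuples \cite{BB,Els} bound $d$ by the sum of the two errors. No gap enters that bound, although the eigenvectors may be arbitrarily ill-conditioned. Gap-free algorithms for blocks of size one are due to He and Kressner \cite{HK1,HK2}.

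For larger blocks, the known results concern the diagonalizer. Cai and Liu \cite{CL}, extending the commutant method of Maehara and Murota \cite{MM}, solved the non-orthogonal problem through the equations $A_iZ=Z^TA_i$. They characterized the sets whose exact diagonalizer is essentially unique, and proposed this as a basis for sensitivity analysis. That analysis was carried out by Cai and R.-C.~Li \cite{CRL}, and identification under noise was studied by Cai and P.~Li \cite{CPL}. Both require the noise to be small compared with moduli of uniqueness and irreducibility, so they do not apply when blocks are repeated or nearly split. Stating stability through refinements has a precedent in Bjerkevik's work on persistence modules \cite{Bj}, where the metric is different and the bounds depend on the dimension.

This paper makes three contributions. First, we solve the stability problem for orthogonal diagonalizers (Theorem~\ref{thm:main}). If the two errors add up to $\epsilon$ and $\rho\ge\max\{\rho(\cB),\rho(\cC)\}$ is positive, then
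\begin{equation}\label{eq:Phi}
d(\cB,\cC)\le\Phi_\rho(\epsilon):=\min\Big\{7\rho\sqrt n\Big(\frac{\epsilon}{\rho\sqrt n}\Big)^{1/91},\ 2(4n)^{45}\epsilon\Big\}.
\end{equation}
In relative terms, the first bound is independent of every parameter of the problem. Second, we deduce that two optimal solutions of the approximate orthogonal {\sc gjbd} problem have nearly the same diagonal blocks, apart from a number of exceptions controlled by the growth of the optimal value with the tolerance (Corollary~\ref{cor:equiv}). Third, we extend \eqref{eq:Phi} to non-orthogonal diagonalizers when $\cB$ and $\cC$ are balanced, at the price of a factor that grows only like the square root of the logarithm of the conditioning (Theorem~\ref{thm:no}).

The natural way to prove such a bound is to split off a common piece at a spectral gap, cancel it, and repeat. Each such cut loses a power of $n$ or a square root, and these losses compound. We avoid cutting altogether. Instead, the change of basis between the two solutions is moved by random rotations that depend on it in a Lipschitz way. In expectation, the number of unpaired dimensions decays exponentially, while the error grows at a bounded exponential rate. The rotations are softened versions of the direct rotations of Davis and Kahan \cite{DK}. Thresholds whose square is uniformly distributed go back to Connes \cite{Con} and are used in quantum correlated sampling \cite{DSV}. The selection rule resembles random pivoting in matrix factorizations \cite{CETW}.

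Section~\ref{sec:orth} treats the orthogonal problem and gives the lower bounds. Section~\ref{sec:no} treats the non-orthogonal problem, and section~\ref{sec:conc} concludes.

\medskip
{\bf Notation.} The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For matrix sets, $\langle\cA,\cB\rangle=\sum_i\tr(A_i^TB_i)$. The symbol $\preceq$ denotes the semidefinite order, and $\E$ denotes expectation. Functions of symmetric matrices are defined through the spectral decomposition.

\section{On the orthogonal problem}\label{sec:orth}
Throughout this section, $\cB$ is $\tau$-block diagonal and $\cC$ is $\tilde\tau$-block diagonal. Let $P_1,\dots,P_t$ and $Q_1,\dots,Q_s$ be the orthogonal projectors onto the coordinate subspaces of $\tau$ and $\tilde\tau$. For an orthogonal matrix $U$ and a pair $e=(a,j)$, put
\[
\ell(U)=\|U^T\cC U-\cB\|=\|\cC U-U\cB\|,\qquad U_e=Q_aUP_j .
\]
We first express the block distance through $\ell$, then study a single rotation, and finally iterate it.

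\subsection{Matchings}
\begin{definition}
For $e=(a,j)$ let $\cM_e(U)=\{v\in\R^n\mid P_jv=v,\ Q_aUv=Uv\}$. The \emph{defect} of $U$ is $\df(U)=n-\sum_e\dim\cM_e(U)$. An orthogonal matrix with defect zero is a \emph{matching}.
\end{definition}

The spaces $\cM_e(U)$ are mutually orthogonal, since for two different pairs either the spaces or their images under $U$ lie in different coordinate subspaces. The space $\cM_e(U)$ is spanned by the right singular vectors of $U_e$ with singular value $1$. Because $\sum_e\|U_e\|_F^2=n$, it follows that
\begin{equation}\label{eq:def}
\df(U)=\sum_e\ \sum_{\sigma<1}\sigma^2,
\end{equation}
where the inner sum runs over the singular values of $U_e$, with multiplicity. In particular, the blocks of a matching have no singular values other than $0$ and $1$.

\begin{lemma}\label{lem:match}
We have $d(\cB,\cC)\le\min\{\ell(V)\mid V\text{ is a matching}\}\le\sqrt2\,d(\cB,\cC)$.
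\end{lemma}

\begin{proof}
Let $V$ be a matching. Form $T$ from orthonormal bases of the nonzero spaces $\cM_e(V)$, let $\pi$ list their dimensions, and put $\wt T=VT$. Then $(\pi,T)$ and $(\pi,\wt T)$ are refinements, and $\|T^T\cB T-\wt T^T\cC\wt T\|=\ell(V)$. Consider the block position indexed by $(a,j)\ne(a',j')$. If $j\ne j'$, then $T^T\cB T$ vanishes there. If $a\ne a'$, then $\wt T^T\cC\wt T$ vanishes there. Hence the three terms in Definition~\ref{def:d} add up to exactly $\ell(V)^2$.

Conversely, given two refinements with a common $\pi$, the matrix $V=\wt TT^T$ is a matching. Applying $\|X-Y\|^2\le2\|X\|^2+2\|Y\|^2$ to the off-block-diagonal parts gives the second inequality.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\rho\ge\max\{\rho(\cB),\rho(\cC)\}$. Every orthogonal $U$ can be completed to a matching $V$ with $\ell(V)\le\ell(U)+2\rho\sqrt{2\df(U)}$.
\end{lemma}

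\begin{proof}
Let $\cM=\bigoplus_e\cM_e(U)$ and $r=\df(U)$. The space $\cM^\perp$ is invariant under every $P_j$, so it has an orthonormal basis $f_1,\dots,f_r$ with each vector in a coordinate subspace of $\tau$. Likewise, $(U\cM)^\perp$ has an orthonormal basis $g_1,\dots,g_r$ with each vector in a coordinate subspace of $\tilde\tau$. Choose the signs so that $g_k^TUf_k\ge0$. Define $V=U$ on $\cM$ and $Vf_k=g_k$. Then $V$ is a matching and $\|V-U\|_F^2\le2r$. Finally, $\|\cC X-X\cB\|\le2\rho\|X\|_F$ for every $X$, and we take $X=V-U$.
\end{proof}

\subsection{One random rotation}
Let $\theta\in(0,1]$ be random with density $2\theta$, so that $\theta\le\sigma$ has probability $\sigma^2$. Define
\begin{align*}
w(x)&=\int_0^{\pi/2}\frac{d\phi}{1+x\cos\phi}, && 0\le x\le1,\\
u_\theta(x)&=\sgn(x)\,w(|x|)\,\min\{1,|x|/\theta\}^3, && -1\le x\le1 .
\end{align*}
For $x<1$ the integral equals $\arccos(x)/\sqrt{1-x^2}$. The function $u_\theta$ is odd and Lipschitz.

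\begin{lemma}\label{lem:scalar}
Let $\bar u=\E\,u_\theta$. For all $x,y\in[-1,1]$,
\begin{align}
\E\,u_\theta(x)^2&\le4x^2, & \E\,(u_\theta(x)-u_\theta(y))^2&\le(\tfrac72)^2(x-y)^2,\label{eq:s2}\\
|\bar u(x)|&\le\tfrac{3\pi}2x^2, & |\bar u(x)-\bar u(y)|&\le\tfrac{3\pi}4|x-y|.\label{eq:s1}
\end{align}
\end{lemma}

\begin{proof}
The integral shows that $1\le w\le\pi/2$ and $-1\le w'\le0$. For $0<x\le1$, write $\chi=\min\{1,x/\theta\}^3$ and $\chi'=d\chi/dx$. Integrating against $2\theta\,d\theta$ gives
\[
\E\chi=3x^2-2x^3,\qquad\E\chi^2=\tfrac12(3x^2-x^6),\qquad\E\chi'^2=\tfrac92(1-x^4).
\]
The two bounds on the left follow, since $\frac32(\frac\pi2)^2<4$. The terms of $u_\theta'=w'\chi+w\chi'$ have opposite signs, so
\[
\E\,u_\theta'(x)^2\le1+\tfrac92(\tfrac\pi2)^2<(\tfrac72)^2 .
\]
As $u_\theta'$ is even, integration from $y$ to $x$ and the Cauchy--Schwarz inequality complete \eqref{eq:s2}. Lastly, $\bar u'=w'\,\E\chi+6x(1-x)w$ lies in $[-1,3\pi/4]$.
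\end{proof}

Given $e$ and $\theta$, take a singular value decomposition $U_e=\sum_k\sigma_kg_kf_k^T$ and set
\begin{equation}\label{eq:step}
G=\sum_ku_\theta(\sigma_k)\,g_kf_k^T,\qquad U^{e,\theta}=\exp(GU^T-UG^T)\,U .
\end{equation}
The matrix $U^{e,\theta}$ is orthogonal. To analyze it we pass to matrices of order $2n$:
\[
H=\begin{bmatrix}0&U^T\\U&0\end{bmatrix},\qquad
\Pi=\begin{bmatrix}P_j&0\\0&Q_a\end{bmatrix},\qquad
Y_e=\Pi H\Pi=\begin{bmatrix}0&U_e^T\\U_e&0\end{bmatrix},
\]
\[
F=u_\theta(Y_e)=\begin{bmatrix}0&G^T\\G&0\end{bmatrix},\qquad K=FH-HF .
\]
Then $H^2=I$, $K^T=-K$ and $KH=-HK$, so $\exp(K)H$ is symmetric. Since $K$ is block diagonal with lower block $GU^T-UG^T$, replacing $U$ by $U^{e,\theta}$ replaces $H$ by $\exp(K)H$. Moreover $F=\Pi F\Pi$ commutes with $Y_e$, which gives
\begin{equation}\label{eq:K}
K=FH(I-\Pi)-(I-\Pi)HF .
\end{equation}
The orthogonality of $U$ gives
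\begin{equation}\label{eq:sumY}
\sum_eY_e=H,\qquad\sum_eY_e^2=I .
\end{equation}

The next two lemmas measure what the rotation gains and what it costs.

\begin{lemma}\label{lem:gain}
For every orthogonal $U$, \ $\sum_e\E\,[\df(U^{e,\theta})-\df(U)]\le-\df(U)$.
\end{lemma}

\begin{proof}
We first show that paired vectors stay paired. Let $v\in\cM_{e'}(U)$ and $z=\left[\begin{smallmatrix}v\\0\end{smallmatrix}\right]$. If $e'\ne e$, then $Y_ez=Y_eHz=0$, so $Fz=FHz=0$. If $e'=e$, then $Y_e$ exchanges $z$ and $Hz$, and so does $F$, because $u_\theta(\pm1)=\pm1$. In both cases $KHz=Fz-HFHz=0$. Thus $\exp(K)Hz=Hz$, and $\cM_{e'}(U)\subset\cM_{e'}(U^{e,\theta})$ for all $e'$.

Next, let $p$ be a unit eigenvector of $Y_e$ whose eigenvalue $x$ satisfies $\theta\le|x|<1$, and put $y=\sqrt{1-x^2}$. Then $Hp=xp+yq$ for a unit vector $q$ with $\Pi q=0$, and $H^2=I$ gives $Hq=yp-xq$. With $\beta=u_\theta(x)y=\sgn(x)\arccos|x|$, we find $Kp=-\beta q$ and $Kq=\beta p$. Therefore
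\[
\exp(K)Hp=(x\cos\beta+y\sin\beta)\,p+(y\cos\beta-x\sin\beta)\,q=\sgn(x)\,p .
\]
For $\theta\le\sigma_k<1$, apply this to the eigenvectors $2^{-1/2}\left[\begin{smallmatrix}f_k\\ \pm g_k\end{smallmatrix}\right]$ and add. The result is $U^{e,\theta}f_k=g_k$, so $f_k\in\cM_e(U^{e,\theta})$. These vectors $f_k$ are orthogonal to $\cM_e(U)$.

The defect thus drops by at least the number of singular values of $U_e$ in $[\theta,1)$. The expectation of this number is $\sum_{\sigma_k<1}\sigma_k^2$. Summing over $e$ and using \eqref{eq:def} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:cost}
For every orthogonal $U$, \ $\sum_e\E\,[\ell(U^{e,\theta})^2-\ell(U)^2]\le90\,\ell(U)^2$.
\end{lemma}

\begin{proof}
Let $M_i=\diag(B_i,C_i)$ and $\partial X=\{M_iX-XM_i\}_{i=1}^m$. Then
\[
\partial(XY)=(\partial X)Y+X\,\partial Y,\qquad\partial\Pi=0,\qquad\|\partial H\|^2=2\ell(U)^2 .
\]
If $X$ has an orthonormal basis of eigenvectors $\xi_k\in\mathbb C^{2n}$, with eigenvalues $z_k$, then
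\begin{equation}\label{eq:normal}
\|\partial X\|^2=\sum_{k,l}\mu_{kl}|z_k-z_l|^2,\qquad\mu_{kl}=\sum_i|\xi_k^*M_i\xi_l|^2 .
\end{equation}
We proceed in three steps.

\emph{Step 1: a second-order bound.} The orthogonal matrix $J=2\Pi-I$ anticommutes with $K$ by \eqref{eq:K}. So does $H$, and hence $JH$ commutes with $K$. Choose a common orthonormal eigenbasis, in which $JH$ has eigenvalues $\exp(\mathrm i\alpha_k)$ and $K$ has eigenvalues $\mathrm i\beta_k$. Since $\partial J=0$ and $J\exp(rK)H=\exp(-rK)JH$, formula \eqref{eq:normal} gives
\[
h(r):=\|\partial(\exp(rK)H)\|^2=\sum_{k,l}\mu_{kl}\Big(2-2\cos\big(\alpha_k-\alpha_l-r(\beta_k-\beta_l)\big)\Big).
\]
Consequently $h''(r)\le2\sum_{k,l}\mu_{kl}(\beta_k-\beta_l)^2=2\|\partial K\|^2$. Also, $h'(0)=2\langle(\partial K)H,\partial H\rangle$, because $\langle K\partial H,\partial H\rangle=0$ for skew-symmetric $K$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
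\|\partial(\exp(K)H)\|^2-\|\partial H\|^2\le2\langle(\partial K)H,\partial H\rangle+\|\partial K\|^2 .
\end{equation}

\emph{Step 2: the quadratic term.} The operator $\partial$ preserves the block positions defined by $\tau$ and $\tilde\tau$. Odd functions of $Y_e$ occupy the same two positions as $Y_e$, and these positions are different for different $e$. In particular, $\sum_e\|\partial Y_e\|^2=\|\partial H\|^2$. Applying \eqref{eq:normal} in an eigenbasis of $Y_e$, together with \eqref{eq:s2}, we get
\[
\sum_e\E\|\partial F\|^2\le(\tfrac72)^2\|\partial H\|^2 .
\]
By \eqref{eq:s2} and \eqref{eq:sumY}, $\sum_e\E F^2\preceq4I$. So each of $\sum_e\E\|F\,\partial H\|^2$ and $\sum_e\E\|(\partial H)F\|^2$ is at most $4\|\partial H\|^2$. The two terms in \eqref{eq:K} occupy different block positions, whence
\[
\|\partial K\|^2\le\big(\|\partial F\|+\|F\,\partial H\|\big)^2+\big(\|\partial F\|+\|(\partial H)F\|\big)^2 .
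\]
Minkowski's inequality now yields
\begin{equation}\label{eq:quad}
\sum_e\E\|\partial K\|^2\le2\big(\tfrac72+2\big)^2\|\partial H\|^2=\tfrac{121}2\|\partial H\|^2 .
\end{equation}

\emph{Step 3: the linear term.} Here we sum over $e$ before estimating. Put $\bar F=\sum_e\bar u(Y_e)$, so that $\bar K:=\sum_e\E K=\bar FH-H\bar F$. By \eqref{eq:s1}, $\pm\bar u(Y_e)\preceq\frac{3\pi}2Y_e^2$, and so $\|\bar F\|_2\le\frac{3\pi}2$ by \eqref{eq:sumY}. By \eqref{eq:s1}, \eqref{eq:normal} and the disjointness of the block positions, $\|\partial\bar F\|\le\frac{3\pi}4\|\partial H\|$. Thus
\[
\|\partial\bar K\|\le2\|\partial\bar F\|+2\|\bar F\|_2\|\partial H\|\le\tfrac{9\pi}2\|\partial H\|,
\]
and
\begin{equation}\label{eq:lin}
\sum_e\E\,2\langle(\partial K)H,\partial H\rangle=2\langle(\partial\bar K)H,\partial H\rangle\le9\pi\|\partial H\|^2 .
\end{equation}
Since $\frac{121}2+9\pi<90$, the lemma follows from \eqref{eq:taylor}, \eqref{eq:quad} and \eqref{eq:lin}.
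\end{proof}

\subsection{Determining a matching}
The constants in Lemmas~\ref{lem:gain} and~\ref{lem:cost} do not depend on $U$. The rotation can therefore be repeated, as in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{\textsc{match}}\label{alg}
\begin{algorithmic}[1]
\Require Partitions $\tau,\tilde\tau$ with $t$ and $s$ blocks, an orthogonal matrix $U$, and $\delta\in(0,1]$.
\Ensure A matching $V$.
\State Draw $k$ from the Poisson distribution with mean $st\log(1/\delta)$;
\For{$r=1,\dots,k$}
\State Draw $e$ uniformly from the $st$ pairs, and draw $\theta$ with density $2\theta$ on $(0,1]$;
\State Replace $U$ by $U^{e,\theta}$ from \eqref{eq:step};
\EndFor
\State Complete $U$ to a matching $V$ as in Lemma~\ref{lem:complete}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\cB$ be a $\tau$-block diagonal set and $\cC$ a $\tilde\tau$-block diagonal set, each of $m$ real matrices of order $n$, and let $\rho\ge\max\{\rho(\cB),\rho(\cC)\}$ be positive. If $\|U^T\cC U-\cB\|\le\epsilon$ for some orthogonal $U$, then
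\[
\frac{d(\cB,\cC)}{\rho\sqrt n}\le7\Big(\frac{\epsilon}{\rho\sqrt n}\Big)^{1/91}
\qquad\text{and}\qquad d(\cB,\cC)\le2(4n)^{45}\epsilon .
\]
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg}, put $N=st$, and let $U'$ be the matrix at the end of the loop. By Lemmas~\ref{lem:gain} and~\ref{lem:cost}, one pass multiplies the expected defect by at most $1-1/N$, and the expectation of $\ell^2$ by at most $1+90/N$. The Poisson variable $k$ satisfies $\E\,c^k=\delta^{-N(c-1)}$ for $c\ge0$. Hence
\[
\E\df(U')\le\delta n,\qquad\E\,\ell(U')^2\le\delta^{-90}\epsilon^2 .
\]
By Markov's inequality, with probability at least $1/3$ we have both
\begin{equation}\label{eq:trade}
\df(U')\le3\delta n\qquad\text{and}\qquad\ell(U')\le\sqrt3\,\delta^{-45}\epsilon .
\end{equation}

Take $\delta=1/(4n)$. The defect is an integer, so \eqref{eq:trade} makes $U'$ a matching. Lemma~\ref{lem:match} gives the second bound, and with it the case $\epsilon=0$ of the first.

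Now let $\eta=\epsilon/(\rho\sqrt n)$ lie in $(0,1]$, and take $\delta=\eta^{2/91}$. By \eqref{eq:trade} and Lemma~\ref{lem:complete},
\[
\ell(V)\le\sqrt3\,\delta^{-45}\epsilon+2\rho\sqrt{6\delta n}=(\sqrt3+2\sqrt6)\,\rho\sqrt n\,\eta^{1/91},
\]
and $\sqrt3+2\sqrt6<7$. If $\eta>1$, every matching satisfies $\ell(V)\le\|\cB\|+\|\cC\|\le\rho\sqrt{2n}$. In both cases Lemma~\ref{lem:match} gives the first bound.
\end{proof}

If $W$ and $\wt W$ in the stability problem are orthogonal, the choice $U=\wt W^TW$ gives \eqref{eq:Phi}.

\begin{remark}
\leavevmode
\begin{enumerate}
\item Algorithm~\ref{alg} uses only the two partitions and the change of basis. It never reads $\cB$ or $\cC$.
\item When $\eta^{2/91}<1/(4n)$, the second bound is the smaller one. So $\delta\ge1/(4n)$ always suffices, and the expected number of rotations is at most $st\log(4n)$.
\end{enumerate}
\end{remark}

\subsection{Equivalence of the approximate solutions}
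For a nonzero set $\cA$, let $\nu(\epsilon)$ be the largest $\card(\tau)$ for which some orthogonal $W$ satisfies $\|\Off_\tau(W^T\cA W)\|\le\epsilon$. A pair $(\tau,W)$ attaining $\nu(\epsilon)$ is a solution of the approximate orthogonal {\sc gjbd} problem as formulated in \cite{CL}.

\begin{corollary}\label{cor:equiv}
Let $(\tau,W)$ and $(\tilde\tau,\wt W)$ be two solutions at tolerance $\epsilon$, with sets of diagonal blocks $\cB_j$ and $\cC_a$. Put $D=\Phi_{\rho(\cA)}(2\epsilon)$ and $r=\nu(\epsilon+D)-\nu(\epsilon)$. Then all but at most $3r$ of the $\cB_j$ can be paired with distinct blocks $\cC_{a(j)}$ of the same size, so that
\[
\sum_{j\ \mathrm{paired}}\|O_j^T\cC_{a(j)}O_j-\cB_j\|^2\le D^2
\]
for suitable orthogonal matrices $O_j$. If $r=0$, then $\tau$ and $\tilde\tau$ agree up to order and every block is paired.
\end{corollary}

\begin{proof}
Let $\cB=\Bdiag_\tau(W^T\cA W)$ and $\cC=\Bdiag_{\tilde\tau}(\wt W^T\cA\wt W)$. Since $P_jXP_jX^TP_j\preceq P_jXX^TP_j$ for every $X$, taking block diagonal parts does not increase $\rho$. Theorem~\ref{thm:main} therefore gives refinements $(\pi,T)$ and $(\pi,\wt T)$ whose three terms in Definition~\ref{def:d} add up to at most $D^2$.

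The pair $(\pi,WT)$ has error at most $\epsilon+D$. Hence $\card(\pi)=\nu(\epsilon)+r'$ with $0\le r'\le r$. On each side at most $r'$ blocks are cut, so at least $\nu(\epsilon)-r'$ of the pieces are whole blocks. The number of pieces that are whole blocks on both sides is then at least
\[
2(\nu(\epsilon)-r')-(\nu(\epsilon)+r')=\nu(\epsilon)-3r' .
\]
These pieces define the pairing, and the third term in Definition~\ref{def:d} bounds its error.
\end{proof}

For blocks of size one, the Hoffman--Wielandt bound is both linear and independent of $n$. For general blocks no bound has both properties. The following example is a discrete form of the fact that the sum of two M\"obius bundles is trivial.

\begin{example}\label{ex}
Let $N\ge3$ and $n=2N$, and let $e_1,\dots,e_N$ be the standard basis of $\R^N$. Put $E_k=e_ke_k^T$. Define $S_\pm e_k=e_{k+1}$ for $k<N$ and $S_\pm e_N=\pm e_1$. Take
\[
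\cB=I_2\otimes\{E_1,\dots,E_N,S_+\},\qquad\cC=I_2\otimes\{E_1,\dots,E_N,S_-\},
\]
with $\tau=\tilde\tau=(N,N)$. Then $\rho(\cB)=\rho(\cC)=2$. Let $R$ be the plane rotation through $\pi/N$, and $U=\sum_kR^k\otimes E_k$. Since $R^N=-I_2$,
\[
\ell(U)^2=N\|R-I_2\|_F^2\le4\pi^2/n .
\]

Suppose that a matching $V$ has $\gamma:=\ell(V)\le1/4$. Let $X$ be any of its four blocks of order $N$, and write $X=\diag(x_1,\dots,x_N)+X'$, where $X'$ has zero diagonal. As $\sum_k\|E_kX-XE_k\|_F^2=2\|X'\|_F^2$, we have $\|X'\|_F\le\gamma/\sqrt2$. The singular values of $X$ are $0$ or $1$, so each $x_k$ is within $\gamma/\sqrt2$ of an integer $b_k$. From $\|S_-X-XS_+\|_F\le\gamma$, the numbers $|x_k-x_{k+1}|$ and $|x_N+x_1|$ are at most $(1+\sqrt2)\gamma$. Since $(1+2\sqrt2)\gamma<1$, it follows that $b_1=\dots=b_N=-b_1$. Thus all $b_k$ vanish, $\|X\|_2\le\sqrt2\gamma<1$, and $X=0$. This gives $V=0$, a contradiction.

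By Lemma~\ref{lem:match}, $d(\cB,\cC)\ge1/6$, although $\epsilon=2\pi/\sqrt n$ is admissible. So the exponent $1/91$ in Theorem~\ref{thm:main} cannot be replaced by any number above $1/2$, and the factor $(4n)^{45}$ cannot be replaced by $o(\sqrt n)$.
\end{example}

\section{On the non-orthogonal problem}\label{sec:no}
A non-orthogonal diagonalizer can be multiplied by any nonsingular block diagonal matrix, and this changes the diagonal blocks. They must be normalized before they can be compared. We normalize by making each of them balanced, which is the same as making the whole block diagonal set balanced. This is the minimal-vector condition of Kempf and Ness \cite{KN}. The following standard argument shows that it can be met, for instance, when some linear combination of the matrices in a block is positive definite.

\begin{lemma}\label{lem:bal}
If no nonzero real vector $x$ satisfies $x^TB_ix=0$ for all $i$, then $T^T\cB T$ is balanced for some nonsingular $T$.
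\end{lemma}

\begin{proof}
Let $\gamma=\min_{\|x\|_2=1}\|x^T\cB x\|>0$. Testing on a leading singular vector of $T$ gives $\|T^T\cB T\|\ge\gamma\|T\|_2^2$. So $\|T^T\cB T\|$ attains a positive minimum over $\det T=1$, at a set $\cB'=T^T\cB T$. Differentiating along $T\exp(rS)$, with $S$ symmetric and $\tr S=0$, gives $\tr\big(S\sum_i(B_i'B_i'^T+B_i'^TB_i')\big)=0$. The sum is therefore a positive multiple of the identity, and it remains to rescale $T$.
\end{proof}

Congruent balanced sets are orthogonally congruent; see \cite{KN} and, for the real case, \cite{RS}. We need a stable form of this fact.

\begin{lemma}\label{lem:kn}
Let $\cA$ be any matrix set, let $W,\wt W$ be nonsingular, and let $\cB,\cC$ be balanced sets with
\begin{equation}\label{eq:two}
\|W^T\cA W-\cB\|+\|\wt W^T\cA\wt W-\cC\|\le\epsilon .
\end{equation}
Put $\kappa=\max\{\|\wt W^{-1}W\|_2,\|W^{-1}\wt W\|_2\}$ and $\Lambda=2\min\{\log\kappa,2n\}$. Then the orthogonal polar factor $U$ of $\wt W^{-1}W$ satisfies $\|U^T\cC U-\cB\|\le4\sqrt{1+\Lambda}\,\epsilon$.
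\end{lemma}

\begin{proof}
Orthogonal congruence preserves norms and balancedness. Using a singular value decomposition, we may therefore assume that $\wt W^{-1}W=\diag(\exp x_1,\dots,\exp x_n)$ and $U=I$, where $|x_k|\le\log\kappa$.

Let $\Omega$ be the union of the $2n$ intervals of length $2$ centered at the points $\pm x_k$, and let $\varphi(x)=\int_0^x\mathbf 1_\Omega$. The function $\varphi$ is odd. For an index $(i,k,l)$ put
\[
\lambda=x_k+x_l,\qquad z=\varphi(x_k)+\varphi(x_l)=\int_{-x_l}^{x_k}\mathbf 1_\Omega .
\]
Then $z$ has the sign of $\lambda$, and
\begin{equation}\label{eq:z}
\min\{1,|\lambda|\}\le|z|\le\min\{|\lambda|,\Lambda\}.
\end{equation}
Let $b$ and $c$ be the $(k,l)$ entries of $W^TA_iW$ and $\wt W^TA_i\wt W$, so that $b=\exp(\lambda)c$. Write the $(k,l)$ entries of $B_i$ and $C_i$ as $b-b'$ and $c-c'$, and put $g=\max\{|b|,|c|\}$. Sums without limits run over all $(i,k,l)$.

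Because $\cB$ and $\cC$ are balanced, $\sum z(b-b')^2$ and $\sum z(c-c')^2$ both equal $\sum_{k=1}^n\varphi(x_k)$. Subtracting, we obtain
\[
\Gamma:=\sum z(b^2-c^2)=\sum z\,(2bb'-2cc'-b'^2+c'^2)\le2\epsilon\Big(\sum z^2g^2\Big)^{1/2}+\Lambda\epsilon^2 .
\]
Each term of $\Gamma$ equals $|z|g^2(1-\exp(-2|\lambda|))$. By \eqref{eq:z},
\[
1-\exp(-2|\lambda|)\ge1-\exp(-|z|)\ge\frac{|z|}{1+\Lambda},
\]
so $\sum z^2g^2\le(1+\Lambda)\Gamma$. Solving the resulting quadratic inequality gives $\sqrt\Gamma\le(1+\sqrt2)\sqrt{1+\Lambda}\,\epsilon$. By \eqref{eq:z} again,
\[
(b-c)^2=g^2(1-\exp(-|\lambda|))^2\le|z|g^2(1-\exp(-2|\lambda|)).
\]
Hence $\|\cB-\cC\|\le\epsilon+\sqrt\Gamma\le4\sqrt{1+\Lambda}\,\epsilon$.
\end{proof}

\begin{theorem}\label{thm:no}
Let $W,\wt W$ be nonsingular, and let $\cB$ and $\cC$ be balanced sets that are $\tau$- and $\tilde\tau$-block diagonal and satisfy \eqref{eq:two}. With $\kappa$ as in Lemma~\ref{lem:kn},
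\[
\frac{d(\cB,\cC)}{\sqrt n}\le7\Big(4\sqrt{1+2\log\kappa}\ \frac{\epsilon}{\sqrt n}\Big)^{1/91}
\qquad\text{and}\qquad d(\cB,\cC)\le8\sqrt{1+4n}\,(4n)^{45}\epsilon .
\]
If $(\pi,T)$ and $(\pi,\wt T)$ attain $d(\cB,\cC)$, then $WT$ and $\wt W\wt T$ are both $\pi$-block diagonalizers of $\cA$ with error at most $\epsilon+d(\cB,\cC)$.
\end{theorem}

\begin{proof}
Balanced sets have $\rho=1$, so the two bounds follow from Lemma~\ref{lem:kn} and Theorem~\ref{thm:main}. For the last statement,
\[
\|\Off_\pi(T^TW^T\cA WT)\|\le\|W^T\cA W-\cB\|+\|\Off_\pi(T^T\cB T)\|\le\epsilon+d(\cB,\cC),
\]
and the same estimate holds for $\wt W\wt T$.
\end{proof}

\begin{remark}
The second bound does not involve the conditioning of the diagonalizers. In both bounds, $\epsilon$ and $\kappa$ are measured after balancing. Blocks that no congruence can balance are outside the scope of Theorem~\ref{thm:no}.
\end{remark}

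\section{Conclusion}\label{sec:conc}
The diagonal blocks of an orthogonal joint block diagonalization are stable up to refinement, even when the diagonalizer is not identifiable. The stability is H\"older with absolute constants, and Lipschitz with a constant polynomial in $n$. For non-orthogonal diagonalizers with balanced blocks the same holds, except that the H\"older constant depends mildly on the conditioning.

Our exponents are too weak for numerical error estimates, and we have not determined the best ones. By Theorem~\ref{thm:main} and Example~\ref{ex}, the optimal H\"older exponent lies between $1/91$ and $1/2$, and the optimal Lipschitz constant between the orders $n^{1/2}$ and $n^{45}$. We also leave open whether that constant can be bounded in terms of the largest block size alone, and what holds for blocks that cannot be balanced.

\begin{thebibliography}{99}\small
\bibitem{BB} R.~Bhatia and T.~Bhattacharyya, \emph{A generalization of the Hoffman--Wielandt theorem}, Linear Algebra Appl., 179 (1993).
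\bibitem{Bj} H.~B. Bjerkevik, \emph{Stabilizing decomposition of multiparameter persistence modules}, arXiv:2305.15550.
\bibitem{CPL} Y.~Cai and P.~Li, \emph{Identification of matrix joint block diagonalization}, arXiv:2011.01111.
\bibitem{CRL} Y.~Cai and R.-C. Li, \emph{Perturbation analysis for matrix joint block diagonalization}, arXiv:1703.00591.
\bibitem{CL} Y.~Cai and C.~Liu, \emph{An algebraic approach to non-orthogonal general joint block diagonalization}, SIAM J. Matrix Anal. Appl., 38 (2017); arXiv:1607.00716.
\bibitem{CETW} Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber, \emph{Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations}, Comm. Pure Appl. Math., 78 (2025).
\bibitem{Con} A.~Connes, \emph{Classification of injective factors}, Ann. of Math., 104 (1976).
\bibitem{CJ} P.~Crawley and B.~J\'onsson, \emph{Refinements for infinite direct decompositions of algebraic systems}, Pacific J. Math., 14 (1964).
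\bibitem{DK} C.~Davis and W.~M. Kahan, \emph{The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal., 7 (1970).
\bibitem{DSV} I.~Dinur, D.~Steurer, and T.~Vidick, \emph{A parallel repetition theorem for entangled projection games}, Comput. Complexity, 24 (2015).
\bibitem{Els} L.~Elsner, \emph{A note on the Hoffman--Wielandt theorem}, Linear Algebra Appl., 182 (1993).
\bibitem{GT} H.~W. Gutch and F.~J. Theis, \emph{Uniqueness of linear factorizations into independent subspaces}, J. Multivariate Anal., 112 (2012).
\bibitem{HK1} H.~He and D.~Kressner, \emph{Randomized joint diagonalization of symmetric matrices}, arXiv:2212.07248.
\bibitem{HK2} H.~He and D.~Kressner, \emph{A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence}, arXiv:2402.16557.
\bibitem{HW} A.~J. Hoffman and H.~W. Wielandt, \emph{The variation of the spectrum of a normal matrix}, Duke Math. J., 20 (1953).
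\bibitem{KN} G.~Kempf and L.~Ness, \emph{The length of vectors in representation spaces}, in Algebraic Geometry, Lecture Notes in Math. 732, Springer, 1979.
\bibitem{MM} T.~Maehara and K.~Murota, \emph{Algorithm for error-controlled simultaneous block-diagonalization of matrices}, SIAM J. Matrix Anal. Appl., 32 (2011).
\bibitem{RS} R.~W. Richardson and P.~J. Slodowy, \emph{Minimum vectors for real reductive algebraic groups}, J. London Math. Soc., 42 (1990).
\bibitem{Ser} V.~V. Sergeichuk, \emph{Classification problems for systems of forms and linear mappings}, Math. USSR-Izv., 31 (1988).
\end{thebibliography}

\end{document}
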